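\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sx}{\sigma_{\xi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Minimax Schatten-q and Ky-Fan-k Norm Rates of Low Rank Matrix Estimation under Fixed Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of an $m\times m$ matrix of rank $r$ from $n\le m^2/2$ linear measurements with Gaussian noise of level $\sx$. Xia \cite{xia14} obtained the spectral norm rate $\sx\sqrt{m/n}$, up to logarithms, from about $mr^2$ measurements, and asked whether the square is needed. We show that it is needed, by every estimator, if the guarantee has to hold for the design actually used. For every design that is bounded on rank one matrices, the minimax spectral norm error is at least of order $\sx\big(\sqrt{m/n}+mr/(n\log m)\big)$. For a typical Gaussian design and $r\le\sqrt m$, the exact rate is $\sx(\sqrt{m/n}+mr/n)$, and the matrix LASSO and Dantzig Selector attain it. For $r\ge m^{1/2+\epsilon}$ and $n\ge m^{1+\epsilon}r$, a new estimator attains $\sx mr/(n\log m)$. In this range the logarithm is therefore real, and we obtain the optimal rate over all designs and all estimators. The results cover Schatten-$q$ and Ky-Fan-$k$ norms.
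\end{abstract}

\section{Introduction and an overview of main results}

A standard framework for low rank matrix estimation, see Cand\`es and Plan \cite{cp}, Negahban and Wainwright \cite{nw} and Rohde and Tsybakov \cite{rt}, is the trace regression model
\begin{equation}\label{model}
Y_j=\langle A_0,X_j\rangle+\xi_j,\qquad j=1,\ldots,n .
\end{equation}
The matrices $X_j\in\R^{m\times m}$ are known, and $A_0$ lies in the set $\mathcal A_r$ of matrices of rank at most $r$. We take the $\xi_j$ to be independent $\mathcal N(0,\sx^2)$. The \emph{design} is the map $\X(A)=(\langle A,X_j\rangle)_{j\le n}$, with adjoint $\X^\star$. Put $\Y=(Y_j)_{j\le n}$ and $W=\sum_j\xi_jX_j$.

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$. We write $\|A\|_q$ for the Schatten-$q$ norm and $\|A\|_{F_k}=\sum_{j\le k}\sigma_j(A)$ for the Ky-Fan-$k$ norm. The first $k$ terms of the singular value decomposition form $A_{\max(k)}$, and $A_{-\max(k)}=A-A_{\max(k)}$. The Euclidean norm of a vector is $|\cdot|$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Throughout, $m$ exceeds an absolute constant.

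The two usual estimators are the matrix LASSO and the Dantzig Selector:
\[
\hat A^L_\lambda\in\arg\min_A\ \tfrac12|\X A-\Y|^2+\lambda\|A\|_1,\qquad
\hat A^d_\lambda\in\arg\min\big\{\|A\|_1:\|\X^\star(\X A-\Y)\|_\infty\le\lambda\big\}.
\]
Both are optimal in Frobenius norm under the restricted isometry property, which Gaussian designs have once $n\gtrsim mr$ \cite{cp}. Xia \cite{xia14} proved that both attain the rate $\sx r^{1/q}\sqrt{m/n}$ in every Schatten norm, up to logarithms, if the isometry constant satisfies $\delta_2\lesssim1/r$. Carpentier and Kim \cite{ck} obtained this rate for iterative hard thresholding under a similar condition. Gaussian designs meet these conditions when $n\gtrsim mr^2$. In \cite[Section III]{xia14} it is asked whether $mr^2$ measurements are really required.

The question has two readings. In the first, $A_0$ is fixed and the design is drawn afterwards. Then sample splitting removes the square: the de-biased estimator of Xia \cite{xia19} has spectral norm error of order $\sx\sqrt{m/n}$ when $n\gtrsim mr\log m$. St\"oger and Zhu \cite{sz} also use independence between $A_0$ and the design to remove a factor $r$, in their case for gradient descent.

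The theorems of \cite{xia14,ck} give a stronger guarantee. Once the design satisfies a deterministic condition, they apply to every $A_0\in\mathcal A_r$. This is what is needed when a measuring device is built once, or when one conditions on the design. It is the reading studied here. For a seminorm $\|\cdot\|$, define the minimax error of the design $\X$ by
\[
R(\X,\|\cdot\|)=\inf\Big\{t:\ \text{some estimator }\hat A\text{ has }\sup_{A\in\mathcal A_r}\PP_A(\|\hat A-A\|>t)\le\tfrac1{10}\Big\}.
\]
The estimator may be randomized and may use $\X$, $r$ and $\sx$. The design is held fixed in $\PP_A$.

To our knowledge, the best available lower bound in Schatten-$q$ norm is $\sx r^{1/q}\sqrt{m/n}$, see Ma and Wu \cite{mw} and \cite{xia14}. Two related obstructions are known. For sparse vectors, Chen, Li, Tian and Zhu \cite{cltz} showed that sup-norm recovery needs a sample size quadratic in the sparsity when both the signal \emph{and the noise} may depend on the design. Gelfand numbers of Schatten classes \cite{hpv} limit recovery over nuclear norm balls, which contain matrices of large rank. Neither applies to exactly low rank matrices with independent noise.

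Our only condition on the design fixes its scale.

\begin{assump}\label{ass}
$|\X(uv^T)|\le2\sqrt n$ for all unit vectors $u,v\in\R^m$.
\end{assump}

Every design with the restricted isometry property satisfies it. Any other design does so after rescaling $\X$ and $\sx$ by a common factor.

\begin{thm}\label{thm1}
Let $n\le m^2/2$, and let $\X$ be any design satisfying Assumption~\ref{ass}. For $1\le q\le\infty$ and $1\le k\le r\le m$,
\begin{align}
R(\X,\|\cdot\|_q)&\gtrsim\sx\Big(r^{1/q}\sqrt{\frac mn}+\frac{mr}{n\log m}\Big),\label{lowq}\\
R(\X,\|\cdot\|_{F_k})&\gtrsim\sx\Big(k\sqrt{\frac mn}+\frac{\sqrt k\,mr}{n\log m}\Big).\label{lowk}
\end{align}
If $r\ge C\log m$, then for at least a third of the pairs $(a,b)$ the minimax error for the single entry $A_{ab}$ is at least $c\,\sx mr/(n\log m)$.
\end{thm}

Thus no such design and no estimator attain the spectral norm rate $\sx\sqrt{m/n}$ unless $n\gtrsim mr^2/\log^2m$. If $r\gg\sqrt m\log m$, this rate is out of reach for all $n\le m^2/2$. The next two theorems give exact rates on the two sides of $r=\sqrt m$. By a \emph{Gaussian design} we mean one with i.i.d.\ $\mathcal N(0,1)$ entries.

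\begin{thm}\label{thm2}
Let $Cmr\le n\le m^2/2$. With probability at least $1-Ce^{-cm}$, a Gaussian design satisfies, for all $1\le q\le\infty$ and $1\le k\le r$,
\begin{align*}
R(\X,\|\cdot\|_q)&\asymp\sx\Big(r^{1/q}\sqrt{\frac mn}+\frac{mr}{n}\Big)&&\text{if }r\le\sqrt m,\\
R(\X,\|\cdot\|_{F_k})&\asymp\sx\Big(k\sqrt{\frac mn}+\frac{\sqrt k\,mr}{n}\Big)&&\text{if }r\le\sqrt{mk}.
\end{align*}
Both $\hat A^L_\lambda$ and $\hat A_\lambda^d$, with $\lambda=C\sx\sqrt{mn}$, attain these rates. Without the restriction $r\le\sqrt m$, one has $R(\X,\|\cdot\|_\infty)\gtrsim\sx m(r\wedge\sqrt m)/n$.
\end{thm}

For Gaussian designs and $r\le\sqrt m$, the condition $n\gtrsim mr^2$ of \cite{xia14} is therefore sharp up to a constant. The corresponding thresholds are $mr^{2-2/q}$ for the Schatten-$q$ norm, $q\ge2$, and $mr^2/k$ for the Ky-Fan-$k$ norm.

\begin{thm}\label{thm3}
Let $0<\epsilon<1/4$, $m\ge m_0(\epsilon)$, $r\ge m^{1/2+\epsilon}$ and $m^{1+\epsilon}r\le n\le m^2/2$. With probability at least $1-Ce^{-cm}$, a Gaussian design has the following property. For every $A_0\in\mathcal A_r$, with probability at least $1-Ce^{-cm}$, the error of the estimator \eqref{est} is at most $C(\epsilon)$ times the right side of \eqref{lowq} for all $q$, and of \eqref{lowk} for all $k\le r^2/m^{1+2\epsilon}$. In particular, with the infimum over all designs satisfying Assumption~\ref{ass},
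\[
\inf_{\X}R(\X,\|\cdot\|_\infty)\asymp_\epsilon\frac{\sx\,mr}{n\log m}.
\]
\end{thm}

For all $Cmr\le n\le m^2/2$, Theorem~\ref{thm1} and Proposition~\ref{convex} below determine the error of the best design within a factor $\log m$. Outside the range of Theorem~\ref{thm3} we do not close this gap in general. In particular, we do not know whether some design beats the Gaussian one when $r\le\sqrt m$.

Theorems~\ref{thm1} and~\ref{thm3} follow the scheme of moment matching and polynomial approximation due to Lepski, Nemirovski and Spokoiny \cite{lns} and Cai and Low \cite{cl}. That scheme normally works coordinate by coordinate, which an arbitrary design does not allow. We replace it by a continuous path of Wishart-type priors, along which the terms produced by Gaussian integration by parts cancel exactly. The estimator is a nonlinear variant of de-biasing \cite{zz,ck}. The lower bound in Theorem~\ref{thm2} adapts the covariance perturbation of Ren et al.\ \cite{rszz} and Cai and Guo \cite{cg}, which we transfer to a fixed design by Gaussian concentration.

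Section~\ref{prelim} collects the tools. Sections~\ref{general} and~\ref{gauss} prove the upper bounds, and Section~\ref{lower} proves the lower bounds. Three lemmas are proved in the appendices.

\section{Definitions and Preliminaries}\label{prelim}

\emph{Restricted isometry property.} Put $\Phi=\X/\sqrt n$ and $\cE=\Phi^\star\Phi-\mathrm{Id}$. The isometry constant $\delta_r$ is the supremum of $|\langle\cE A,A\rangle|$ over $A\in\mathcal A_r$ with $\|A\|_2\le1$. We use the norm
\[
\|A\|_{(k)}=\|A_{\max(k)}\|_2=\sup\{\langle A,B\rangle:B\in\mathcal A_k,\ \|B\|_2\le1\}.
\]
Polarization gives $|\langle\cE A,B\rangle|\le\delta_{2r}\|A\|_2\|B\|_2$ for $A,B\in\mathcal A_r$. Cutting the singular value decomposition of an arbitrary $A$ into consecutive blocks of $r$ terms, we get
\begin{equation}\label{shell}
\|\cE A\|_{(r)}\le\delta_{2r}\big(\|A\|_{(r)}+\|A\|_1/\sqrt r\big).
\end{equation}
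For $Cmr\le n\le m^2$, with probability at least $1-Ce^{-cm}$, a Gaussian design satisfies
\begin{equation}\label{rip}
\delta_{2r}\le C\sqrt{mr/n},\qquad\|\Phi\|:=\sup_{\|A\|_2\le1}|\Phi A|\le3m/\sqrt n,
\end{equation}
and hence Assumption~\ref{ass}. The first bound follows from the covering argument of \cite{cp}. The second is the usual bound on the norm of a Gaussian matrix.

\medskip\noindent\emph{Gaussian vectors.} Let $g,g'$ be independent standard Gaussian vectors in $\R^n$, and let $\zeta=g+\mathrm ig'$. Real linear maps are extended complex linearly, and $T$ always denotes transposition without conjugation. The following facts are standard, see \cite{ledoux,janson}.
\begin{itemize}
\item[(G1)] For a Borel set $S$, $\PP(g\in S)\,\PP(\mathrm{dist}(g,S)\ge t)\le e^{-t^2/4}$. A $1$-Lipschitz function of $g$ differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/2}$.
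\item[(G2)] A complex valued polynomial $F$ of degree at most $d$ in Gaussian variables has $\E|F|^4\le9^d(\E|F|^2)^2$.
\item[(G3)] For a polynomial $P$ on $\mathbb C^n$, $\E P(\zeta)=P(0)$. For $\psi\in C_c^\infty(\R^n)$, $\E[(P(\partial)\psi)(g)]=\E[\psi(g)P(\zeta)]$. The latter is integration by parts, since $\E[\zeta^\alpha\mid g]$ is the Hermite polynomial of multi-index $\alpha$.
\item[(G4)] The unit sphere of $\R^d$ has a subset $\mathcal S$ of at most $9^d$ points such that $\|M\|_\infty\le2\max_{u,v\in\mathcal S}u^TMv$ for all real $M$. Hence, under Assumption~\ref{ass}, $\|\Phi^\star g\|_\infty\le C\sqrt m$ with probability at least $1-e^{-m}$, and $\E\|\Phi^\star g\|_\infty^p\le(C\sqrt m)^p$ for $1\le p\le m$.
\end{itemize}

\noindent\emph{Grassmann and Stiefel manifolds.} Let $m'=\lfloor m/2\rfloor$ and $k\le m'/2$. By Pajor \cite{pajor}, at least $(c/t)^{k(m'-k)}$ nuclear norm balls of radius $tk$ are needed to cover the rank $k$ orthogonal projections of $\R^{m'}$. So there is a set $\mathcal P_k$ of at least $e^{mk/8}$ such projections at mutual nuclear distance at least $ck$. Their differences have rank at most $2k$, so distinct $P,P'\in\mathcal P_k$ satisfy
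\begin{equation}\label{pack}
\|P-P'\|_q\gtrsim k^{1/q},\qquad\|P-P'\|_{F_k}\gtrsim k .
\end{equation}
We regard them as $m\times m$ matrices supported on the upper left block. If $U$ is uniform among the $m'\times k$ matrices with orthonormal columns, concentration on the Stiefel manifold \cite{ledoux} gives
\begin{equation}\label{stiefel}
\E\exp\langle U,M\rangle\le\exp(C\|M\|_2^2/m)\qquad\text{for all }M.
\end{equation}

\noindent\emph{A polynomial kernel.} For odd $D$, define $\chi_D$ by
\[
\chi_D(\sin t)=\frac{\sin Dt}{D\sin t}=\frac1D\sum_{|j|\le(D-1)/2}\cos2jt .
\]
This is an even polynomial of degree $D-1$ with $\chi_D(0)=1$. The two expressions show that, on $[-1,1]$,
\begin{equation}\label{chi}
|\chi_D(x)|\le1\wedge\frac1{D|x|},\qquad0\le1-\chi_D(x)^2\le D^2x^2 .
\end{equation}

\section{Upper bounds under general settings}\label{general}

We first record what the argument of \cite{xia14} gives when only the ordinary restricted isometry property is assumed.

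\begin{prop}\label{convex}
Let $\delta_{2r}\le c$, $\lambda\ge2\|W\|_\infty$ and $\mu=\lambda/n$. Let $\Delta=\hat A_\lambda-A_0$, where $\hat A_\lambda$ is either estimator. Then
\begin{equation}\label{basic}
\|\Phi^\star\Phi\Delta\|_\infty\le\tfrac32\mu,\qquad\|\Delta\|_1\lesssim\mu r,\qquad\|\cE\Delta\|_{(r)}\lesssim\mu\delta_{2r}\sqrt r .
\end{equation}
For $1\le q\le\infty$ and $k\le r$,
\[
\|\Delta\|_q\lesssim\mu\big(r^{1/q}+\delta_{2r}\sqrt r\big),\qquad\|\Delta\|_{F_k}\lesssim\mu\big(k+\delta_{2r}\sqrt{rk}\big).
\]
Moreover, $\rank(\hat A^L_\lambda)\lesssim r$.
\end{prop}

\begin{proof}
The first bound in \eqref{basic} and the cone condition $\|\Delta_{-\max(r)}\|_1\le3\|\Delta_{\max(r)}\|_1$ are \cite[Lemma 3]{xia14}. The cone condition gives $\|\Delta\|_1\le4\sqrt r\|\Delta\|_{(r)}$, so $\|\cE\Delta\|_{(r)}\le5\delta_{2r}\|\Delta\|_{(r)}$ by \eqref{shell}. Since $\Delta=\Phi^\star\Phi\Delta-\cE\Delta$, we get $\|\Delta\|_{(r)}\le3\mu\sqrt r$ when $\delta_{2r}\le1/10$. This proves \eqref{basic}.

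For $j\le r$ we use $\sigma_j(\Delta)\le\frac32\mu+\sigma_j(\cE\Delta)$ or, if $q<2$, H\"older's inequality and the bound on $\|\Delta\|_{(r)}$. The remaining singular values satisfy $\|\Delta_{-\max(r)}\|_q\le r^{1/q-1}\|\Delta\|_1$. The norm bounds follow.

For the LASSO, $(W-\X^\star\X\Delta)/\lambda$ is a subgradient of the nuclear norm at $\hat A^L_\lambda$. It has at least $s=\rank(\hat A_\lambda^L)$ singular values equal to one, so $\sigma_s(\Phi^\star\Phi\Delta)\ge\mu/2$. On the other hand,
\[
\sigma_{j+r}(\Phi^\star\Phi\Delta)\le\sigma_j(\Delta)+\sigma_{r+1}(\cE\Delta)\le C\mu(r/j+\delta_{2r}).
\]
This is less than $\mu/2$ when $j\ge C'r$ and $c$ is small. Hence $s\lesssim r$.
\end{proof}

Together with \eqref{rip} and (G4), this proves the upper bounds in Theorem~\ref{thm2}.

\section{Upper bounds under Gaussian measurements}\label{gauss}

In this section we prove Theorem~\ref{thm3}. If $\Delta$ is the error of a pilot estimator, linear de-biasing leaves the bias $\cE\Delta$. We estimate this bias too. The matrix $\Phi^\star\Phi\Delta$ has $O(r)$ singular values of substantial size, and they carry $\Delta$. A polynomial can remove the others, and polynomials in $\Phi\Delta$ have unbiased estimators.

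Put $\delta=\sqrt{mr/n}\le m^{-\epsilon/2}$ and $\rho=\delta\sqrt r$. Multiplying $A_0$ and $\sx$ by a common factor, we may assume that
\[
\tau:=\sx\sqrt{2/n}=c_*/\sqrt m,
\]
where $c_*$ is a small absolute constant. Then $\sx\sqrt{m/n}\asymp1$ and $\sx mr/n\asymp\rho$.

Let $K=\lceil4/\epsilon\rceil$, and let $D$ be the largest odd integer with $p:=2KD\le c\epsilon\log m$. We take $c$ so small that each of the finitely many factors $C^p$ below is at most $m^{\epsilon/8}$. Define
\[
f(x)=x\big(1-\chi_D(x)^2\big)^K=\sum_{j\ge K}c_jx^{2j+1}.
\]
This polynomial has degree at most $p$ and is bounded by one on $[-1,1]$. Expanding it in Chebyshev polynomials gives $\sum_j|c_j|\le C^p$. By \eqref{chi},
\begin{equation}\label{fprop}
|f(x)-x|\le K/D,\qquad|f(x)|\le(D|x|)^{2K}\qquad(|x|\le1).
\end{equation}
For a real or complex matrix, put $f(Z)=\sum_jc_jZ(Z^TZ)^j$. For real $Z$, this applies $f$ to the singular values.

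\medskip\noindent\emph{The estimator.} Draw independent standard Gaussian vectors $g_1,g'\in\R^n$. The vectors $\Y^\pm=\Y\pm\sx g_1$ are independent observations from \eqref{model} with noise variance $2\sx^2$. Let $\hat A_1$ be the LASSO computed from $\Y^+$ with $\lambda=C\sx\sqrt{mn}$. With $J=\lceil r^2/m^{1+\epsilon}\rceil$, set
\begin{equation}\label{est}
w=\frac{\Y^-}{\sqrt n}-\Phi\hat A_1+\mathrm i\tau g',\qquad
\tilde\Delta=\re\big[\Phi^\star w-\cE f(\Phi^\star w)\big],\qquad
\hat A=\hat A_1+\tilde\Delta_{\max(J)} .
\end{equation}

The next lemma controls the random part of $\tilde\Delta$. It is proved in Appendix~\ref{appA}.

\begin{lem}\label{fluct}
With probability at least $1-Ce^{-cm}$, a Gaussian design has the following property. For every $w_0\in\R^n$ with $|w_0|^2\le r$ and $\|\Phi^\star w_0\|_\infty\le1$, the vector $w=w_0+\tau\zeta$ satisfies
\[
\big\|\re\big[\Phi^\star(w-w_0)-\cE\big(f(\Phi^\star w)-f(\Phi^\star w_0)\big)\big]\big\|_\infty\le m^{1+\epsilon/4}/\sqrt n
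\]
with probability at least $1-Ce^{-cm}$ over $\zeta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix a design satisfying \eqref{rip} and Lemma~\ref{fluct}. In this proof, constants in $\lesssim$ may depend on $\epsilon$. Put $\Delta=A_0-\hat A_1$, $w_0=\Phi\Delta$ and $M=\Phi^\star w_0=\Delta+\cE\Delta$. By Proposition~\ref{convex} and the choice of $c_*$, with probability at least $1-e^{-m}$,
\[
\|M\|_\infty\le1,\qquad|w_0|^2=\langle M,\Delta\rangle\le\|\Delta\|_1\le r,\qquad\|\cE\Delta\|_{(r)}\lesssim\rho,\qquad\rank\Delta\le s,
\]
where $r\le s\le Cr$. We condition on $\Y^+$ in this event. Then $w$ has the law of $w_0+\tau\zeta$, and $\tilde\Delta-\Delta$ is the sum of $\cE(\Delta-f(M))$ and the matrix in Lemma~\ref{fluct}.

\emph{Bias.} Let $M_1=M_{\max(2s)}$ and $M_2=M-M_1$. Then $\|M_2\|_\infty\le\sigma_{s+1}(\cE\Delta)\le C\delta$, and
\[
\Delta-f(M)=(\Delta-M_1)+(M_1-f(M_1))-f(M_2).
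\]
The first term has rank at most $3s$ and equals $M_2-\cE\Delta$, so its Frobenius norm is $\lesssim\delta\sqrt r$. The second has rank at most $2s$, and its Frobenius norm is at most $\sqrt{2s}\,K/D$ by \eqref{fprop}. The third has nuclear norm at most $m(CD\delta)^{2K}\le1$. Now \eqref{shell} gives
\[
\|\cE(\Delta-f(M))\|_{(r)}\lesssim\delta\big(\delta\sqrt r+\sqrt r/D+1\big)\lesssim\rho/\log m .
\]

\emph{Truncation.} We have $m^\epsilon\le J\le r/2$ and $\sqrt{2J}\,m^{1+\epsilon/4}/\sqrt n\le2\rho m^{-\epsilon/4}$. Lemma~\ref{fluct} and the bias bound therefore give
\begin{equation}\label{twoJ}
\|\tilde\Delta-\Delta\|_{(2J)}\lesssim\rho/\log m .
\end{equation}
Since $n\le m^2$, we also have $\sqrt J\lesssim\rho$. Hence $\|\Delta\|_{(J)}\le\sqrt J+\|\cE\Delta\|_{(r)}\lesssim\rho$, and so $\sigma_{J+1}(\tilde\Delta)\lesssim\rho/\sqrt J$. The error is $\hat A-A_0=\tilde\Delta_{\max(J)}-\Delta$. Weyl's inequalities give
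\begin{align*}
\sigma_j(\hat A-A_0)&\le\sigma_j(\tilde\Delta-\Delta)+\sigma_{J+1}(\tilde\Delta),\\
\sigma_{j+J}(\hat A-A_0)&\le\sigma_j(\Delta)\le\big(1+\sigma_j(\cE\Delta)\big)\mathbf 1_{\{j\le s\}}.
\end{align*}
If $k\le r^2/m^{1+2\epsilon}$, then $k\le Jm^{-\epsilon}$. The first line and \eqref{twoJ} then give $\|\hat A-A_0\|_{F_k}\lesssim\sqrt k\rho/\log m$.

For $q\ge2$, we use the first line for the top $2J$ singular values and the second line for the rest. This gives
\[
\|\hat A-A_0\|_q\lesssim\rho/\log m+\rho J^{1/q-1/2}+r^{1/q}.
\]
If $1/2-1/q\ge\epsilon/2$, the middle term is at most $\rho m^{-\epsilon^2/2}$. Otherwise it is at most $\rho\le r^{1/2-\epsilon/2}\le r^{1/q}$. The case $q<2$ follows from $q=2$, because the error has rank $O(r)$. The last assertion of the theorem follows by comparison with Theorem~\ref{thm1}.
\end{proof}

\section{Minimax Lower Bounds}\label{lower}

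\subsection*{Arbitrary designs}

We construct a path of priors on $\mathcal A_r$ along which a linear functional of the matrix moves, while the law of the data hardly changes. Two lemmas are needed. They are proved in Appendices~\ref{appB} and~\ref{appC}. The first moves a set of numbers so that their sum changes and their next $L$ power sums do not.

\begin{lem}\label{path}
Let $L\ge1$ and $N\ge6L$ be integers. There are $C^1$ functions $\theta_1,\ldots,\theta_N:[0,1]\to[-1,1]$ with $|\dot\theta_j|\le1$ such that
\[
\sum_j\dot\theta_j\ge\frac{cN}L,\qquad\sum_j\dot\theta_j\theta_j^l=0\quad(1\le l\le L).
\]
\end{lem}

For a diagonal matrix $\Lambda$, let $\Lambda_d$ be the matrix obtained by setting its first $d$ diagonal entries to zero.

\begin{lem}\label{chaos}
Let $T_1,\ldots,T_n$ be real symmetric $m\times m$ matrices with $\sum_i(u^TT_iv)^2\le1$ for all real unit vectors $u,v$. Put $\Gamma=\sum_i\zeta_iT_i$. Let $\Lambda$ be diagonal with entries $\lambda_1\ge\cdots\ge\lambda_m\ge0$ and $\|\Lambda\|_2\le1$. Then, for integers $0\le j<d$ and $v\in\R^m$,
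\[
\E\big|v^T\Gamma(\Lambda_d\Gamma)^jv\big|\le C^{j+1}\sqrt d\,|v|^2 .
\]
\end{lem}

Only the Frobenius norm of $\Lambda$ enters this bound. This matters because, for an arbitrary design, we have no other control of $\Lambda$. Let $\Pi$ be the orthogonal projection of $\R^{m\times m}$ onto the span of $X_1,\ldots,X_n$.

\begin{prop}\label{functional}
Let Assumption~\ref{ass} hold and $C\log m\le r\le m$. Suppose that $\rank H\le r/4$, $\|H\|_2=1$ and $\|\Pi H\|_2\le\beta$, where $0<\beta^2\le3/4$. Then
\[
R\big(\X,|\langle H,\cdot\rangle|\big)\gtrsim\frac{\sx\,r}{\beta\sqrt n\log m}.
\]
\end{prop}

\begin{proof}
\emph{The priors.} Put $d=\lfloor r/4\rfloor$, $N=\lfloor r/2\rfloor$ and $L=\lceil\log m\rceil$. Then $N\ge6L$ and $d\ge L+2$. Let $B=\Pi H/\beta$ have singular value decomposition $U\Lambda V^T$, so that $\|\Lambda\|_2\le1$. Define
\[
B_0=H/\beta-B_{\max(d)},\qquad Z(x)=U\Lambda_d^{1/2}xx^T\Lambda_d^{1/2}V^T .
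\]
For a standard Gaussian $x\in\R^m$, we have $\E Z(x)=B_{-\max(d)}$. Therefore
\begin{equation}\label{kernel}
\E Z(x)-B_0=(\Pi H-H)/\beta\in\ker\X .
\end{equation}
Take independent standard Gaussian vectors $x_1,\ldots,x_N$ and the functions of Lemma~\ref{path}. For a small absolute constant $\eta>0$ and $s\in[0,1]$, let
\[
A(s)=\frac{\eta\sx}{2\sqrt n}\sum_{j=1}^N\theta_j(s)\big(Z(x_j)-B_0\big).
\]
Its rank is at most $N+\rank B_0\le r$.

\emph{The law of the data.} Put $T_i=(U^TX_iV+V^TX_i^TU)/(4\sqrt n)$ and $S_i=\Lambda_d^{1/2}T_i\Lambda_d^{1/2}$. By Assumption~\ref{ass}, the $T_i$ satisfy the hypothesis of Lemma~\ref{chaos}. By \eqref{kernel}, when $A_0=A(s)$ the vector $y=\Y/\sx$ has coordinates
\[
y_i=g_i+\eta\sum_j\theta_j(s)\big(x_j^TS_ix_j-\Tr S_i\big).
\]
Fix $\psi\in C_c^\infty(\R^n)$ with $|\psi|\le1$. Let $\mathsf D=\sum_iS_i\partial_i$, a differential operator with matrix coefficients, and put
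\[
u_l=\E\Tr(\mathsf D^l\psi)(y),\qquad e_{j,l}=\E\big[x_j^T(\mathsf D^l\psi)(y)\,x_j\big].
\]
Differentiating under the expectation gives
\[
\frac{\mathrm d}{\mathrm ds}\E\psi(y)=\eta\sum_j\dot\theta_j(e_{j,1}-u_1).
\]
The gradient of $y_i$ in $x_j$ is $2\eta\theta_jS_ix_j$. For a smooth compactly supported matrix function $F$, Gaussian integration by parts in $x_j$ therefore gives
\[
\E[x_j^TF(y)x_j]=\E\Tr F(y)+2\eta\theta_j\,\E[x_j^T(\mathsf DF)(y)x_j].
\]
With $F=\mathsf D^l\psi$, this reads $e_{j,l}=u_l+2\eta\theta_je_{j,l+1}$. Iterating,
\[
e_{j,1}-u_1=\sum_{l=1}^L(2\eta\theta_j)^lu_{l+1}+(2\eta\theta_j)^{L+1}e_{j,L+2}.
\]
The numbers $u_l$ do not depend on $j$. By Lemma~\ref{path}, their contributions cancel, and
\begin{equation}\label{deriv}
\frac{\mathrm d}{\mathrm ds}\E\psi(y)=\eta\sum_j\dot\theta_j(2\eta\theta_j)^{L+1}e_{j,L+2}.
\end{equation}
Now apply (G3) to the noise $g$, conditionally on $x_1,\ldots,x_N$. With $v=\Lambda_d^{1/2}x_j$,
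\[
e_{j,L+2}=\E\Big[\psi(y)\,x_j^T\Big(\sum_i\zeta_iS_i\Big)^{L+2}x_j\Big]=\E\big[\psi(y)\,v^T\Gamma(\Lambda_d\Gamma)^{L+1}v\big].
\]
The vector $v$ is independent of $\zeta$, and $\E|v|^2=\Tr\Lambda_d\le\sqrt m$. Lemma~\ref{chaos} gives $|e_{j,L+2}|\le C^{L+2}m$. So the absolute value of \eqref{deriv} is at most $m^2(2C\eta)^{L+2}$, which is below $1/10$ when $2C\eta=e^{-3}$. Since $\psi$ was arbitrary, the laws of $\Y$ at $s=0$ and $s=1$ are within $1/10$ in total variation.

\emph{Separation.} By \eqref{kernel}, $\langle H,B_0-\E Z(x)\rangle=(1-\|\Pi H\|_2^2)/\beta\ge1/(4\beta)$. Hence the means of $\langle H,A(0)\rangle$ and $\langle H,A(1)\rangle$ differ by at least $4t$, where
\[
t=\frac{c\,\eta\sx N}{\beta\sqrt n\,L}.
\]
Also $\mathrm{Var}\langle H,Z(x)\rangle\le2\|\Lambda_d\|_\infty^2\|H\|_2^2\le2/d$. The standard deviation of $\langle H,A(s)\rangle$ is thus at most $2\eta\sx/\sqrt n$. This is at most $t/10$ when $r\ge C\log m$.

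Suppose that an estimator of $\langle H,A\rangle$ had error at most $t$ with probability $9/10$, for all $A\in\mathcal A_r$. Choosing the nearer of the two means would test $s=0$ against $s=1$. By Chebyshev's inequality, both error probabilities would be at most $0.11$. This contradicts the total variation bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $O,O'$ be independent uniform orthogonal matrices. For any $A$, the matrix $OAO'$ has covariance $m^{-2}\|A\|_2^2\,\mathrm{Id}$.

The first terms in \eqref{lowq} and \eqref{lowk} are obtained as in \cite[Section V]{xia14}. Assumption~\ref{ass} gives $\sum_j\|X_j\|_2^2\le4nm^2$. So for $k\le m'/2$ we can fix $O,O'$ such that the average of $|\X(OPO')|^2$ over $P\in\mathcal P_k$ is at most $4nk$. Under the uniform prior on the matrices $c\sx\sqrt{m/n}\,OPO'$, the mutual information between $P$ and $\Y$ is at most $2c^2mk$. Fano's inequality and \eqref{pack} give lower bounds of order $\sx k^{1/q}\sqrt{m/n}$ and $\sx k\sqrt{m/n}$. We use the rank $r\wedge\lfloor m'/2\rfloor$ for \eqref{lowq} and $k\wedge\lfloor m'/2\rfloor$ for \eqref{lowk}.

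We turn to the second terms. If $n<m$, then $\ker\X$ contains a rank one matrix and the minimax errors in all norms are infinite. If $n\ge m$ and $r<C\log m$, the first terms dominate. So let $r\ge C\log m$.

Put $k'=k\wedge\lfloor r/4\rfloor$ and $H=OPO'/\sqrt{k'}$, where $P$ is a projection of rank $k'$. Then $\E\|\Pi H\|_2^2\le n/m^2$. Some realization of $H$ therefore satisfies Proposition~\ref{functional} with $\beta=\sqrt n/m$. Since $\|A\|_{F_k}\ge\sqrt{k'}\,|\langle H,A\rangle|$, we obtain \eqref{lowk}. The case $k=1$ gives \eqref{lowq}.

Finally, the average of $\|\Pi(e_ae_b^T)\|_2^2$ over all pairs $(a,b)$ is at most $n/m^2$. By Markov's inequality, at least a third of the matrices $e_ae_b^T$ satisfy Proposition~\ref{functional} with $\beta^2=3n/(2m^2)$.
\end{proof}

\subsection*{Gaussian designs}

The next proposition, with the first terms in Theorem~\ref{thm1}, completes the proof of Theorem~\ref{thm2}.

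\begin{prop}\label{plant}
Let $Cmr\le n\le m^2/2$. With probability at least $1-Ce^{-cm}$, a Gaussian design satisfies, for all $k\le r$,
\[
R(\X,\|\cdot\|_{F_k})\gtrsim\sx\sqrt k\,\frac{m\,(r\wedge\sqrt{mk})}{n}.
\]
\end{prop}

\begin{proof}
For $k>r/2$ the bound follows from the first term in \eqref{lowk}. Fix $k\le r/2$ and scale so that $\sx=1$. Put $s=\lfloor(r/2)\wedge\sqrt{mk}\rfloor$ and $\eta=\gamma ms/n\le\gamma$, where $\gamma$ is a small absolute constant.

\emph{A joint law for the matrix and the design.} Let $H=\eta P/\sqrt k$, with $P$ uniform on $\mathcal P_k$. Let $E=UV^T/\sqrt s$ occupy the lower right $m'\times m'$ block, where $U,V$ are independent uniform $m'\times s$ matrices with orthonormal columns. With independent standard Gaussian matrices $G_j$, set
\[
A=H+\sqrt\eta\,E\in\mathcal A_r,\qquad X_j=G_j-\eta^{-1/2}\langle G_j,H\rangle E .
\]
Since $\langle H,E\rangle=0$ and $\|E\|_2=1$, the responses are
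\[
Y_j=\langle A,X_j\rangle+\xi_j=\sqrt\eta\,\langle G_j,E\rangle+\xi_j .
\]
Call the joint law $\Q$, and let $\Q_H$ be the law of $(\X,\Y)$ given $H$. Let $\PP_0$ be the law under which the vectors $(X_j,Y_j/\sqrt{1+\eta})$ are i.i.d.\ standard Gaussian.

Under $\Q$, given $H$ and $E$, these vectors are i.i.d.\ centered Gaussian with covariance
\[
\Sigma=I+eb^T+be^T+\eta\,ee^T,\qquad e=(E,0),\quad b=\big(-H/\sqrt\eta,\ \sqrt{\eta/(1+\eta)}\big).
\]
Here $b\perp e$ and $|b|^2\le2\eta$. Let $\Sigma'$ correspond to the same $H$ and an independent copy $E'$, and put $\omega=\langle E,E'\rangle$. For one observation, the product of the two likelihood ratios has $\PP_0$-mean $\det(I-(\Sigma-I)(\Sigma'-I))^{-1/2}$. By Sylvester's identity, the determinant equals
\[
\det\left(I_2-\begin{pmatrix}\eta\omega&|b|^2\\ \omega&0\end{pmatrix}^{2}\right)=(1-|b|^2\omega)^2-\eta^2\omega^2\ge(1-3\eta|\omega|)^2 .
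\]
As $s\omega=\langle U^TU',V^TV'\rangle$, it follows that
\[
\E_0\Big(\frac{\mathrm d\Q_H}{\mathrm d\PP_0}\Big)^2\le\E e^{6n\eta|\omega|}=\E\exp\big(6\gamma m|\langle U^TU',V^TV'\rangle|\big).
\]
The matrices $U^TU'$ and $V^TV'$ are independent, and each satisfies \eqref{stiefel}. In an exponential moment, we may therefore replace them in turn by $s\times s$ matrices with i.i.d.\ $\mathcal N(0,2C/m)$ entries. This gives
\[
\E\exp\big(t\langle U^TU',V^TV'\rangle\big)\le(1-4C^2t^2/m^2)^{-s^2/2},\qquad|t|<m/(2C).
\]
Since $s^2\le mk$, for small $\gamma$ the second moment is at most $\mathsf M:=2e^{\gamma mk}$.

\emph{Hard designs.} For any rule $\hat H(\X,\Y)$, the Cauchy--Schwarz inequality gives
\[
\Q(\hat H=H)\le\frac1{\mathrm{card}\,\mathcal P_k}\sum_H\sqrt{\mathsf M\,\PP_0(\hat H=H)}\le\sqrt{\mathsf Me^{-mk/8}}=:p_0 .
\]
Let $\pi_\X$ be the conditional law of $A$ given $\X$ under $\Q$. Let $\mathcal B$ be the set of designs $\X$ for which, in model \eqref{model} with prior $\pi_\X$, the Bayes rule identifies $H$ with probability at most $2p_0$. Markov's inequality gives $\Q(\mathcal B)\ge1/2$. Another use of Cauchy--Schwarz gives $\PP_0(\mathcal B)\ge1/(4\mathsf M)$.

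\emph{Typical designs.} By (G1), except with probability $4\mathsf Me^{-2mk}\le8e^{-mk}$, a Gaussian design $\X'$ has a neighbour $\X\in\mathcal B$ with $\sum_j\|X_j-X_j'\|_2^2\le8mk$. For $A$ in the support of $\pi_\X$, we have $\|A\|_2^2\le2\gamma$, and so $|\X A-\X'A|^2\le16\gamma mk$. The likelihood ratio of $\mathcal N(\X'A,I)$ to $\mathcal N(\X A,I)$ thus has second moment at most $e^{16\gamma mk}$.

Consequently, with design $\X'$ and prior $\pi_\X$, every rule identifies $H$ with probability at most $(2p_0e^{16\gamma mk})^{1/2}$. This is below $1/2$ for small $\gamma$. But $H$ is the upper left block of $A$, and by \eqref{pack} its possible values are $c\eta\sqrt k$ apart in Ky-Fan-$k$ norm. Passing to a block does not increase this norm. Hence $R(\X',\|\cdot\|_{F_k})\gtrsim\eta\sqrt k$. A union bound over $k$ finishes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{fluct}}\label{appA}

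For $w\in\mathbb C^n$, put $\Psi(w)=\Phi f(\Phi^\star w)$. Let $\bar\Psi(w)$ be its expectation over the design, and let $\Psi_0=\Psi-\bar\Psi$. All three maps are polynomial in $w$. Define the convex set
\[
\mathcal K=\big\{w\in\mathbb C^n:|w|\le2\sqrt{n/m},\ \|\Phi^\star w\|_\infty\le2\big\}.
\]

\emph{Step 1: the mean.} Let $w$ be real. Then $\Phi^\star w$ has the law of $|w|G/\sqrt n$, where $G$ is a standard Gaussian matrix, and it is independent of $\Phi^\star z$ for $z\perp w$. So $\bar\Psi(w)$ is parallel to $w$. Computing $w^T\bar\Psi(w)$ gives
\begin{equation}\label{mean}
\bar\Psi(w)=w\sum_{j\ge K}c_j\gamma_j\Big(\frac mnw^Tw\Big)^j,\qquad\gamma_j=\frac{\E\Tr(G^TG)^{j+1}}{nm^j}\le C^{j+1}\frac{m^2}n .
\end{equation}
Both sides are polynomials, so the identity holds on $\mathbb C^n$.

\emph{Step 2: a Lipschitz bound.} We show that, with probability at least $1-Ce^{-cm}$, the map $\Psi_0$ is Lipschitz on $\mathcal K$ with constant
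\[
\mathsf L=C^p\,m\sqrt{(\log m)/n}.
\]
Let $f'(Z)[B]$ be the derivative of $f$ at $Z$ in direction $B$, and put $\Upsilon(A,B,Z)=\Tr(A^Tf'(Z)[B])$. Expanding into products shows that, for $\|Z\|_\infty,\|Z'\|_\infty\le9$,
\begin{equation}\label{ups}
\begin{split}
|\Upsilon(A,B,Z)|&\le C^p\|A\|_2\|B\|_2,\\
|\Upsilon(A,B,Z)-\Upsilon(A,B,Z')|&\le C^p\|A\|_2\|B\|_\infty\|Z-Z'\|_2 .
\end{split}
\end{equation}
Let $[Z]_a$ be the nearest point to $Z$, in Frobenius norm, in the spectral norm ball of radius $a$. This map is $1$-Lipschitz. Put $\alpha=3\sqrt{m/n}$. For real unit vectors $z,z'$ and $|w|\le2\sqrt{n/m}$, define
\[
F=z^T\Psi'(w)z'=\Upsilon(\Phi^\star z,\Phi^\star z',\Phi^\star w),\qquad
\tilde F=\Upsilon\big([\Phi^\star z]_\alpha,[\Phi^\star z']_\alpha,[\Phi^\star w]_9\big).
\]
For fixed $(z,z',w)$, we have $F=\tilde F$ except with probability $4e^{-m/2}$, because $\PP(\|G\|_\infty>3\sqrt m)\le e^{-m/2}$. Both variables have $L^2$ norm at most $C^pm^C$. Hence $|\E F-\E\tilde F|\le C^pm^Ce^{-m/4}$.

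By \eqref{ups}, $\tilde F$ is a Lipschitz function of the $nm^2$ entries of the design, with constant
\[
C^p\big(\alpha\sqrt m+\alpha^2\sqrt m\,|w|\big)/\sqrt n\le C^pm/n .
\]
It is also Lipschitz in $(z,z',w)$, with constant $C^pm^C\|\Phi\|$. Take a net of these parameters with mesh $m^{-C'}$, for a large constant $C'$. It has at most $e^{Cn\log m}$ points. By (G1), a union bound and \eqref{rip}, with the required probability,
\[
\sup_{z,z',w}|\tilde F-\E\tilde F|\le C^p(m/n)\sqrt{n\log m}.
\]

Similarly, $\|\Phi^\star z-[\Phi^\star z]_\alpha\|_2$ is $n^{-1/2}$-Lipschitz in the design and has median zero. The same net shows that it is at most $C\sqrt{\log m}$ for all unit $z$. For $w\in\mathcal K$, the third argument of $\tilde F$ is not truncated. So \eqref{ups} and \eqref{rip} give $|F-\tilde F|\le C^p\sqrt{\log m}\,m/\sqrt n$.

Together these estimates bound $z^T\Psi_0'(w)z'=F-\E F$, uniformly over $w\in\mathcal K$ and real unit $z,z'$. The complex operator norm of $\Psi_0'(w)$ is at most twice this bound. Since $\mathcal K$ is convex, the claim follows.

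\emph{Step 3: the noise.} Fix a design satisfying \eqref{rip} and Step 2, and fix $w_0$ as in the lemma. Then $w_0\in\mathcal K$. By (G4) and the smallness of $c_*$, also $w=w_0+\tau\zeta\in\mathcal K$ except with probability $Ce^{-m}$.

For unit vectors $u,v$, let $z=\Phi(uv^T)$, so that $|z|\le2$. Consider
\[
h(\zeta)=\re\,z^T\big(\Psi_0(w)-\Psi_0(w_0)\big).
\]
By (G3), $\E h=0$. By (G4) and \eqref{mean}, its $L^2$ norm is at most $C^pm^C$. On $\{\zeta:w\in\mathcal K\}$, it is $2\tau\mathsf L$-Lipschitz. Extend it from this set to a function $\tilde h$ on $\mathbb C^n$ with the same Lipschitz constant. Since $\tilde h(0)=0$, the Cauchy--Schwarz inequality gives $|\E\tilde h|=|\E(\tilde h-h)|\le C^pm^Ce^{-m/2}$. Now apply (G1) to $\tilde h$ and take a union bound over the net in (G4). With probability at least $1-Ce^{-m}$,
\[
\big\|\re\,\Phi^\star\big(\Psi_0(w)-\Psi_0(w_0)\big)\big\|_\infty\lesssim\sqrt m\,\tau\mathsf L+C^p\lesssim\mathsf L .
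\]

It remains to bound $\bar\Psi$. The variable $\zeta^T\zeta$ is a sum of $n$ independent \emph{centered} sub-exponential variables. So, except with probability $Ce^{-m}$, we have $|\zeta^T\zeta|\le C\sqrt{nm}$ and $|w_0^T\zeta|\le C\sqrt{rm}$. Then $\frac mn|w^Tw|\le C\delta$. Since $\delta^K\le m^{-2}$, formula \eqref{mean} gives $|\bar\Psi(w)|\le C^p$, and likewise $|\bar\Psi(w_0)|\le C^p$. By Assumption~\ref{ass}, their images under $\Phi^\star$ have spectral norm at most $C^p$.

Finally, $\cE f(\Phi^\star w)=\Phi^\star\Psi(w)-f(\Phi^\star w)$, and $\|f(\Phi^\star w)\|_\infty\le C^p$ on $\mathcal K$. The norm in the lemma is therefore at most $C^pm\sqrt{(\log m)/n}\le m^{1+\epsilon/4}/\sqrt n$. \qed

\section{Proof of Lemma~\ref{path}}\label{appB}

All indices in this appendix lie in $\{-L,\ldots,L\}$ unless stated otherwise. Consider nodes $t_i$ with $|t_i-i|\le1/4$, and the Lagrange weights $\ell_i=\prod_{j\ne i}t_j/(t_j-t_i)$. They satisfy $\sum_i\ell_iP(t_i)=P(0)$ whenever $\deg P\le2L$. We first prove an estimate of a classical type, compare Levinson \cite{lev}:
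\begin{equation}\label{lag}
|\ell_i|\le C(2+|i|)^{a}\quad\text{for an absolute integer }a.
\end{equation}
If $i\ne0$, the factor with $j=0$ has modulus at most one. For $j\notin\{0,i\}$, apply the mean value theorem to $x\mapsto\log|x/(x-t_i)|$, whose derivative has modulus $|t_i|/(|x||x-t_i|)$. This gives
\[
\log\Big|\frac{t_j}{t_j-t_i}\Big|\le\log\Big|\frac j{j-t_i}\Big|+\frac{1+|i|}{|j|\,|j-i|}.
\]
The last terms sum to at most $C\log(2+|i|)$. Since $|t_i|<L+1$, Euler's product for the sine gives
\[
\prod_{j\ne0}|1-t_i/j|\ge\frac{|\sin\pi t_i|}{\pi|t_i|}.
\]
We also have $|\sin\pi t_i|\ge2|t_i-i|$. Dividing by the factor with $j=i$ when $i\ne0$, we get $\prod_{j\ne0,i}|1-t_i/j|\ge1/2$. At $t_i=i$ this holds by continuity. This proves \eqref{lag}.

Put $b=a+2$, and let $D$ be the largest odd integer with $b(D-1)\le L$. Then $D\ge L/(2b)$. The polynomial $\kappa(t)=\chi_D(t/(2L))^b$ has degree at most $L$, and $\kappa(0)=1$. By \eqref{chi}, $|\kappa(t_i)|\le(1\wedge4b/|t_i|)^b$. Hence $|\ell_i\kappa(t_i)|\le C/(1+i^2)$.

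Let $N_i=\lceil N/(8(1+i^2))\rceil$. Then $\sum_iN_i\le N/2+2L+1\le N$. Consider the smooth system
\[
N_i\dot t_i=c_1N\,\ell_i\,\kappa(t_i),\qquad t_i(0)=i .
\]
For a small absolute $c_1$, all speeds are at most $1/5$ as long as $|t_i-i|\le1/4$ for all $i$. So the solution exists, and stays in this region, on $[0,1]$.

Let the list $\theta_1,\ldots,\theta_N$ contain $N_i$ copies of $t_i/(2L)$ for each $i$, and fill the remaining places with zeros. For every polynomial $P$ of degree at most $L$,
\[
\sum_{j=1}^N\dot\theta_jP(\theta_j)=\frac{c_1N}{2L}\sum_i\ell_i\,\kappa(t_i)P\Big(\frac{t_i}{2L}\Big)=\frac{c_1N}{2L}P(0).
\]
Taking $P(x)=x^l$ for $0\le l\le L$ proves the lemma. \qed

\section{Proof of Lemma~\ref{chaos}}\label{appC}

Let $|v|=1$, and put $\lambda_i=0$ for $i>m$. Let $h$ range over $\mathcal H=\{d,2d,4d,\ldots\}$. Since the $\lambda_i$ decrease,
\begin{equation}\label{dyadic}
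\sum_{h\in\mathcal H}h\lambda_h^2\le2\|\Lambda\|_2^2\le2 .
\end{equation}
Let $I_h$ be the projection onto the first $h\wedge m$ coordinates. Let $P_h$ be the orthogonal projection onto the span of these coordinates and $v$. Put
\[
\Theta_{h,j}=\Gamma(\Lambda_h\Gamma)^j,\qquad V_{h,j}=(\Lambda_h\Gamma)^jP_h .
\]
For a large absolute constant $C_0$, define
\[
b_0=1,\qquad a_j=C_0\sum_{i=0}^jb_ib_{j-i},\qquad b_{j+1}=2\sum_{i=0}^ja_ib_{j-i}.
\]
The generating function of $(b_j)$ solves $b(z)=1+2C_0z\,b(z)^3$. So $b_j=(2C_0)^j\binom{3j}j/(2j+1)$, and $a_j\le b_{j+1}\le(14C_0)^{j+1}$.

Let $\Omega_j$ be the event that $\|P_h\Theta_{h,i}P_h\|_\infty\le a_i\sqrt h$ for all $h\in\mathcal H$ and $i<j$. Thus $\Omega_0$ is the whole space. We show by induction that these events are likely.

\emph{Step 1: on $\Omega_j$, $\|V_{h,i}\|_\infty\le b_i$ for all $h\in\mathcal H$ and $i\le j$.} This is clear for $i=0$. Suppose that it holds up to some $i<j$. Let $k\in\mathcal H$ with $k\ge h$. For $l\ge1$ we have $V_{h,l}=I_{2k}V_{h,l}+\Lambda_{2k}\Gamma V_{h,l-1}$. Iterating,
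\[
\Gamma V_{h,i}=\sum_{l=0}^{i-1}\Theta_{2k,l}I_{2k}V_{h,i-l}+\Theta_{2k,i}P_h .
\]
The ranges of $I_{2k}$ and $P_h$ lie in that of $P_{2k}$. Hence
\[
\|I_{2k}\Gamma V_{h,i}\|_\infty\le\sqrt{2k}\sum_{l=0}^ia_lb_{i-l}=\sqrt{2k}\;b_{i+1}/2 .
\]
Rows $k+1,\ldots,2k$ of $V_{h,i+1}=\Lambda_h\Gamma V_{h,i}$ therefore form a matrix of norm at most $\lambda_k\sqrt{2k}\,b_{i+1}/2$. The first $h$ rows vanish. Summing squares over $k$ and using \eqref{dyadic} gives $\|V_{h,i+1}\|_\infty\le b_{i+1}$.

\emph{Step 2: if $\PP(\Omega_j)\ge1/2$, then $\PP(\Omega_j\setminus\Omega_{j+1})\le e^{-10d}$.} Fix $h\in\mathcal H$ and real unit vectors $u,w$ in the range of $P_h$. Put $F(\zeta)=u^T\Theta_{h,j}w$. Let primes denote quantities computed at a second point $\zeta'$. Since $\Gamma$ is symmetric, telescoping gives
\[
F(\zeta)-F(\zeta')=\sum_{i=0}^j(V_{h,i}u)^T(\Gamma-\Gamma')V'_{h,j-i}w .
\]
For complex vectors $x,y$, the hypothesis on the $T_i$ gives $|x^T(\Gamma-\Gamma')y|\le2|x||y||\zeta-\zeta'|$. By Step 1, the restriction of $F$ to $\Omega_j$ is Lipschitz with constant $2a_j/C_0$.

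The rotation $\zeta\mapsto e^{\mathrm i\pi/(j+1)}\zeta$ preserves the Gaussian measure and the set $\Omega_j$, and it changes the sign of $F$. So $\Omega_j\cap\{\re F\le0\}$ has probability at least $1/4$. A point of $\Omega_j$ with $\re F>a_j\sqrt h/4$ is at distance at least $C_0\sqrt h/8$ from this set. By (G1),
\[
\PP\big(\Omega_j\cap\{\re F>a_j\sqrt h/4\}\big)\le4e^{-C_0^2h/256}.
\]
The same bound holds for $\im F$. The range of $P_h$ has dimension at most $2h$. Applying (G4) to the real and imaginary parts of $P_h\Theta_{h,j}P_h$, we get
\[
\PP(\Omega_j\setminus\Omega_{j+1})\le\sum_{h\in\mathcal H}8\cdot9^{4h}e^{-C_0^2h/256}\le e^{-10d}
\]
when $C_0$ is large.

\emph{Step 3: moments.} By induction, $\PP(\Omega_d^c)\le de^{-10d}\le e^{-9d}$. For $j<d$, the polynomial $F=v^T\Theta_{d,j}v$ has degree at most $d$, and $|F|\le a_j\sqrt d$ on $\Omega_d$. By (G2) and the Paley--Zygmund inequality,
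\[
\PP\big(|F|^2\ge\tfrac12\E|F|^2\big)\ge\tfrac14\,9^{-d}>e^{-9d}.
\]
This event must therefore meet $\Omega_d$. Hence $\E|F|^2\le2a_j^2d$, which proves the lemma. \qed

\end{document}
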